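\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\grad}{\nabla}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A Short Proof of Linear Convergence for Doubly Stochastic Proximal SVRG}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Achab, Guilloux, Ga\"iffas and Bacry on the linear convergence of 2SVRG, a proximal variance-reduced algorithm that uses biased Monte-Carlo estimates of the component gradients.
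The main difficulty in the existing proofs of such bounds, even with exact gradients, is the correlation between the gradient error and the iterate that it produces.

In our proof this correlation never appears.
Moving linear terms between the components and the penalty leaves the iterates unchanged, so all these functions may be assumed to share a minimizer. It then suffices to expand a square, as one does when there is no penalty.

We obtain the full theorem, with smaller constants and for a wider range of step-sizes. The same one-step inequality gives the sublinear rate without strong convexity.
\end{abstract}

\smallskip
\noindent \textbf{Keywords.} Convex Optimization, Variance Reduction, Proximal Algorithms, Biased Gradients, Monte Carlo Markov Chain

\section{Introduction}
\label{sec:intro}

In survival analysis, fitting a penalized Cox model~\citep{cox} amounts to solving a problem of the form
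\begin{equation}
  \label{eq:problem}
  \min_{\theta \in \R^d} F(\theta) = f(\theta) + h(\theta), \qquad f = \frac1n \sum_{i=1}^n f_i,
\end{equation}
where $h$ is a convex penalty and $f_i(\theta) = -z_i^\top \theta + \log \sum_{j \in R_i} \exp(z_j^\top \theta)$.
Here $z_j$ holds the covariates of patient $j$, and $R_i$ is the set of patients at risk at the $i$-th failure.
Since $R_i$ may contain most of the sample, one gradient $\grad f_i$ can cost about as much as $\grad f$, and stochastic gradient methods lose their usual advantage.

For this reason, \citet{achab} proposed to run the Prox-SVRG algorithm of~\citet{xiao} with a Monte-Carlo Markov-Chain (MCMC) estimate of $\grad f_i$ at the current iterate. They called the result 2SVRG.
Their main theorem applies to general smooth convex $f_i$. It says that, when $F$ is strongly convex, the expected optimality gap contracts geometrically from phase to phase, up to errors inversely proportional to the lengths of the chains.

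In this paper we prove that theorem by a simpler route, based on two observations.
First, one may assume that $f_1, \ldots, f_n$ and $h$ are all nonnegative and vanish at the solution $\theta^* = 0$.
A proximal step from $x$ to $x^+ = \prox_{\gamma h}(x - \gamma v)$ then satisfies
\begin{equation}
  \label{eq:idea}
  \|x^+\|^2 + 2\gamma h(x^+) \le \|x - \gamma v\|^2,
\end{equation}
and the right-hand side is that of a plain stochastic gradient step.
Expanding it gives control of $f$ at the old point, while $h$ is controlled at the new point.
Second, this lag is harmless. Over a phase, only the last value of $f$ is missing, and it is dominated by the last squared distance, which the usual proofs discard.

\section{Comparison with previous work}
\label{sec:previous}

\paragraph{SVRG without a penalty.}
When $h = 0$, \citet{johnson} expand $\|x - \gamma v - \theta^*\|^2$ and bound the second moment of the direction $v$ by optimality gaps.
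With a penalty this bound fails, because $\grad f(\theta^*)$ need not vanish.

\paragraph{Proximal SVRG.}
The proofs known to us of a contraction of the gap in~\eqref{eq:problem} work instead with the error $\Delta = v - \grad f(x)$.
They combine the smoothness of $f$ between $x$ and $x^+$, convexity, and the optimality of the proximal step into a version of
\begin{equation}
  \label{eq:usual}
  \|x^+ - \theta^*\|^2 + 2\gamma [F(x^+) - F(\theta^*)]
  \le \|x - \theta^*\|^2 - (1 - L\gamma)\|x^+ - x\|^2 - 2\gamma \Delta^\top (x^+ - \theta^*),
\end{equation}
where $L$ is the smoothness constant.
A second argument is then needed for the last term, in which $x^+$ depends on $\Delta$.
\citet{xiao} compare $x^+$ with an auxiliary exact proximal gradient step.
\citet{achab} do the same, and handle the bias through the non-expansiveness of that step, taken from~\citet{atchade}. Their proof rests on four lemmas, three of them quoted.
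The shortest treatment that we know splits $x^+ - \theta^*$ at $x$ and uses Young's inequality, weighted so as to cancel $\|x^+ - x\|^2$; see~\citet{allenzhu} and the recent exposition by~\citet{fareed}, both written for exact component gradients.

Other analyses apply the non-expansiveness of the proximal operator and bound the second moment of $v - \grad f(\theta^*)$, see~\citet{saga} and~\citet{gorbunov}.
This also avoids the correlated term, but it loses the values of $h$: it bounds distances, under a curvature assumption on $f$.
Unbiased perturbations of the gradients are studied by~\citet{kulunchakov} with estimate sequences.

\paragraph{Borrowed ideas.}
Each ingredient of our proof has a precedent.
The second-moment computation is that of~\citet{johnson}, who already subtract from $f_i$ its tangent at $\theta^*$; \citet{zhou} use a related shift to design accelerated methods.
Exchanging a linear term so that $f$ and $h$ share a minimizer is a known reduction in log-concave sampling, see~\citet{lee} and~\citet[Section~5.8]{liu}.
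The one-step bound with the loss at the old point and the penalty at the new one appears in the regret analysis of~\citet{duchi}.
Our potential is a quadratic minus a multiple of $f$, a type of function that is central in~\citet{bauschke}.

\paragraph{Our approach.}
What we add is the combination of these ideas, which we have not seen used for proximal SVRG.
It removes both the derivation of~\eqref{eq:usual} and the treatment of its last term.
There is no auxiliary iterate, no non-expansiveness property, no comparison of $f$ at consecutive iterates and no movement term to cancel.
In exchange, we check that linear terms do not affect the iterates, and we use two one-line facts, namely~\eqref{eq:idea} and $f \le \frac L2 \|\cdot\|^2$.

\section{The doubly stochastic algorithm}
\label{sec:algorithm}

Algorithm~\ref{alg} recalls 2SVRG. The estimator in line~5 is left unspecified, since it enters the analysis only through Assumption~\ref{as:noise} below. We refer to~\citet{achab} for estimators suited to the Cox model and for numerical experiments.

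\begin{algorithm}[ht]
  \caption{2SVRG \citep{achab}}
  \label{alg}
  \small
  \begin{algorithmic}[1]
    \REQUIRE Initial point $\tilde\theta^0$, step-size $\gamma$, $K$ phases of $m$ steps, chain lengths $N_1, \ldots, N_K$
    \FOR{$k = 1$ {\bfseries to} $K$}
    \STATE $\theta^0 \gets \tilde\theta^{k-1}$
    \FOR{$t = 1$ {\bfseries to} $m$}
    \STATE Draw $i_t$ uniformly in $\{1, \ldots, n\}$, independently of the past
    \STATE Compute an estimate $\widehat\grad f_{i_t}(\theta^{t-1})$ from $N_k$ MCMC iterations
    \STATE $d^t \gets \widehat\grad f_{i_t}(\theta^{t-1}) - \grad f_{i_t}(\tilde\theta^{k-1}) + \grad f(\tilde\theta^{k-1})$
    \STATE $\theta^t \gets \prox_{\gamma h}(\theta^{t-1} - \gamma d^t)$
    \ENDFOR
    \STATE $\tilde\theta^k \gets \frac1m \sum_{t=1}^m \theta^t$
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

\section{Theoretical guarantees}
\label{sec:theory}

\paragraph{Definitions.}
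Norms are Euclidean, and $\prox_{\gamma h}(w)$ is the minimizer of $h + \frac{1}{2\gamma}\|\cdot - w\|^2$.
We call $g$ $L$-smooth when $\grad g$ exists and is $L$-Lipschitz on $\R^d$, and $\mu$-strongly convex when $g - \frac\mu2\|\cdot\|^2$ is convex.
We take three textbook facts for granted, see for instance~\citet{beck}.
\begin{itemize}
  \item[(F1)] If $g$ is $L$-smooth, then $g(y) \le g(x) + \grad g(x)^\top (y - x) + \frac L2 \|y - x\|^2$.
  \item[(F2)] If $g$ is differentiable, $h$ is proper and convex, and $x$ minimizes $g + h$, then $-\grad g(x) \in \partial h(x)$.
  \item[(F3)] If $x$ minimizes a proper $\mu$-strongly convex function $g$, then $g(y) - g(x) \ge \frac\mu2 \|y - x\|^2$.
\end{itemize}

\paragraph{Notations.}
Within phase $k$ we write $\tilde\theta = \tilde\theta^{k-1} = \theta^0$, and $\E_t$ is the conditional expectation given the indices and iterates that precede step $t$.
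The Monte-Carlo error is $\eta^t = \widehat\grad f_{i_t}(\theta^{t-1}) - \grad f_{i_t}(\theta^{t-1})$, so that
\begin{equation}
  \label{eq:direction}
  d^t = \grad f_{i_t}(\theta^{t-1}) - \big[\grad f_{i_t}(\tilde\theta) - \grad f(\tilde\theta)\big] + \eta^t .
\end{equation}
It may depend on $i_t$. We suppose that $F(\tilde\theta^0) < \infty$, since the bounds below are otherwise trivial.

\paragraph{Assumptions.}
These are the two assumptions of~\citet{achab}.

\begin{assump}
\label{as:problem}
Every $f_i$ is convex and $L$-smooth, with $L > 0$, and $h : \R^d \to \R \cup \{+\infty\}$ is proper, closed and convex.
The function $F$ has a minimizer $\theta^*$, and all the iterates satisfy $\|\theta^t - \theta^*\| \le B$ for a constant $B$.
\end{assump}

\begin{assump}
\label{as:noise}
There are constants $C_1$ and $C_2$ such that, at every step $t$ of every phase $k$,
\begin{equation*}
  \|\E_t \eta^t\| \le \frac{C_1}{N_k} \quad \text{and} \quad \E_t \|\eta^t\|^2 \le \frac{C_2}{N_k}.
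\end{equation*}
\end{assump}

\paragraph{Theorems.}
Both results are expressed with the constants
\begin{equation*}
  c = 1 - 3L\gamma \quad \text{and} \quad C = \tfrac32 \gamma C_2 + B C_1 .
\end{equation*}

\begin{theorem}
\label{thm:1}
Let Assumptions~\ref{as:problem} and~\ref{as:noise} hold, let $F$ be $\mu$-strongly convex with $\mu > 0$, and let $\gamma \in (0, \frac{1}{3L})$. If
\begin{equation}
  \label{eq:constants}
  \rho \ge \frac{1}{m\gamma\mu c} + \frac{3L\gamma}{c} \quad \text{and} \quad D \ge \frac{C}{c},
\end{equation}
then Algorithm~\ref{alg} satisfies, for every $K \ge 1$,
\begin{equation}
  \label{eq:main}
  \E[F(\tilde\theta^K)] - F(\theta^*) \le \rho^K \Big( F(\tilde\theta^0) - F(\theta^*) + \sum_{l=1}^K \frac{D}{\rho^l N_l} \Big).
\end{equation}
\end{theorem}

Theorem~4.1 of~\citet{achab} is the bound~\eqref{eq:main} for $\gamma < \frac{1}{16L}$ and
\begin{equation}
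  \label{eq:original}
  \rho = \frac{1}{m\gamma\mu(1 - 8L\gamma)} + \frac{8L\gamma(1 + 1/m)}{1 - 8L\gamma} < 1,
  \qquad D = \frac{3\gamma C_2 + B C_1}{1 - 8L\gamma}.
\end{equation}
As $0 < 1 - 8L\gamma < c$, these values satisfy~\eqref{eq:constants} term by term, so their theorem is a special case of Theorem~\ref{thm:1}.
The rate is linear whenever $\rho < 1$ and $\sum_l \rho^{-l}/N_l < \infty$.

\begin{theorem}
\label{thm:2}
Let Assumptions~\ref{as:problem} and~\ref{as:noise} hold and let $\gamma \in (0, \frac{2}{3L(m+3)})$, so that $a = \frac32 L\gamma(m+1)$ is smaller than $c$.
Then the average $\bar\theta^K = \frac1K \sum_{k=1}^K \tilde\theta^k$ satisfies
\begin{equation*}
  \E[F(\bar\theta^K)] - F(\theta^*) \le \frac{1}{(c - a)K}
  \Big( \frac{\|\tilde\theta^0 - \theta^*\|^2}{2\gamma} + a\,[F(\tilde\theta^0) - F(\theta^*)] + \frac{(m+1)C}{2} \sum_{k=1}^K \frac{1}{N_k} \Big).
\end{equation*}
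\end{theorem}

This contains Theorem~4.2 of~\citet{achab}, which gives a bound of the form $\frac{D_1}{K} + \frac{D_2}{K}\sum_{k=1}^{K+1} \frac{1}{N_k}$ under the stronger condition $\gamma < \frac{1}{8L(2m+1)}$.

\section{Conclusion}
\label{sec:conclusion}

Once the components and the penalty share a minimizer, 2SVRG can be analyzed in the same way as SVRG without a penalty.
A single one-step inequality, Lemma~\ref{lem:step} below, gives both convergence theorems.
With exact gradients, it also shows that Prox-SVRG satisfies the contraction factor that~\citet{johnson} proved for $h = 0$, see Remark~\ref{rem:exact}.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminaries}

\begin{lemma}
\label{lem:shift}
In proving Theorems~\ref{thm:1} and~\ref{thm:2}, we may assume that $\theta^* = 0$ and that $f_1, \ldots, f_n$ and $h$ are nonnegative and vanish at $0$.
\end{lemma}

\begin{proof}
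Move the origin to $\theta^*$. Keeping the same $i_t$ and $\eta^t$, replace $f_i(x)$ and $h(x)$ by
\begin{equation*}
  f_i(x) - f_i(0) - \grad f_i(0)^\top x \quad \text{and} \quad h(x) - h(0) + \grad f(0)^\top x .
\end{equation*}
These functions vanish at $0$ and are nonnegative, by convexity and by (F2) respectively.
Convexity and smoothness are preserved, and $F$ changes by a constant.
By~\eqref{eq:direction}, $d^t$ loses the vector $\grad f(0)$, which is the slope gained by $h$. Hence
\begin{equation*}
  \theta^t = \argmin_{y} \Big\{ h(y) + (d^t)^\top y + \frac{1}{2\gamma}\|y - \theta^{t-1}\|^2 \Big\}
\end{equation*}
is unchanged.
\end{proof}

We work under this normalization from now on. In particular, $F(\theta^*) = 0$ and $0 \le f \le F$.
Applying (F1) to $f_i$ from $x$ to $x - \grad f_i(x)/L$, where $f_i$ is nonnegative, and to $f$ from $0$ to $x$, we get
\begin{equation}
  \label{eq:smooth}
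  \|\grad f_i(x)\|^2 \le 2L f_i(x) \quad \text{and} \quad f(x) \le \frac L2 \|x\|^2 .
\end{equation}
In both theorems $\gamma < \frac{1}{3L}$, so that $0 < c < 1$, and the second inequality shows that
\begin{equation*}
  V(x) := \frac{\|x\|^2}{2\gamma} - c f(x) \ge 0 .
\end{equation*}

\begin{lemma}
\label{lem:step}
At every step $t$ of phase $k$,
\begin{equation}
  \label{eq:step}
  \E_t \big[ V(\theta^t) + c F(\theta^t) \big] \le V(\theta^{t-1}) + 3L\gamma F(\tilde\theta) + \frac{C}{N_k}.
\end{equation}
\end{lemma}

\begin{proof}
Write $x = \theta^{t-1}$. By (F2), $x - \gamma d^t = \theta^t + \gamma s$ for some $s \in \partial h(\theta^t)$, and $s^\top \theta^t \ge h(\theta^t) - h(0) \ge c\,h(\theta^t)$. Therefore
\begin{equation}
  \label{eq:square}
  V(\theta^t) + cF(\theta^t) = \frac{\|\theta^t\|^2}{2\gamma} + c\,h(\theta^t)
  \le \frac{\|\theta^t + \gamma s\|^2}{2\gamma}
  = \frac{\|x\|^2}{2\gamma} - x^\top d^t + \frac\gamma2 \|d^t\|^2 .
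\end{equation}
The bracket in~\eqref{eq:direction} is $\grad f_{i_t}(\tilde\theta)$ minus its conditional mean. It thus has mean zero, and second moment at most $\E_t\|\grad f_{i_t}(\tilde\theta)\|^2$. It follows that
\begin{align*}
  x^\top \E_t d^t &= x^\top \grad f(x) + x^\top \E_t \eta^t \ge f(x) - \frac{B C_1}{N_k}, \\
  \E_t \|d^t\|^2 &\le 3\,\E_t \big[ \|\grad f_{i_t}(x)\|^2 + \|\grad f_{i_t}(\tilde\theta)\|^2 + \|\eta^t\|^2 \big]
  \le 6L f(x) + 6L f(\tilde\theta) + \frac{3C_2}{N_k},
\end{align*}
where we used convexity and $\|x\| \le B$ in the first line, \eqref{eq:smooth} in the second, and Assumption~\ref{as:noise} in both.
Take $\E_t$ in~\eqref{eq:square}, insert these two bounds, and use $f(\tilde\theta) \le F(\tilde\theta)$.
\end{proof}

Below we write $A_k = \E[F(\tilde\theta^k)]$. All the expectations involved are finite, by~\eqref{eq:step} and induction.

\subsection{Proof of Theorem~\ref{thm:1}}

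\begin{proof}
Take expectations in~\eqref{eq:step} and sum over $t = 1, \ldots, m$.
The terms in $V$ telescope. We have $V(\theta^m) \ge 0$, and $V(\theta^0) \le \|\tilde\theta\|^2/(2\gamma) \le F(\tilde\theta)/(\gamma\mu)$ by (F3). Since $F$ is convex,
\begin{equation*}
  c\,m A_k \le c \sum_{t=1}^m \E[F(\theta^t)] \le \Big( \frac{1}{\gamma\mu} + 3L\gamma m \Big) A_{k-1} + \frac{mC}{N_k}.
\end{equation*}
By~\eqref{eq:constants}, this gives $A_k \le \rho A_{k-1} + D/N_k$, and~\eqref{eq:main} follows by induction on $K$.
\end{proof}

\begin{remark}[Exact gradients]
\label{rem:exact}
If $\eta^t = 0$, then~\eqref{eq:direction} has only two terms, and the factor $3$ becomes $2$ throughout.
For $\gamma < \frac{1}{2L}$, Prox-SVRG with uniform sampling therefore satisfies
\begin{equation*}
  A_k \le \Big( \frac{1}{m\gamma\mu(1 - 2L\gamma)} + \frac{2L\gamma}{1 - 2L\gamma} \Big) A_{k-1}.
\end{equation*}
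For $\gamma = 0.1/L$ and $m = 100L/\mu$ this factor is $3/8$, while the bound of~\citet{xiao} gives about $5/6$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:2}}

\begin{proof}
Take expectations in~\eqref{eq:step} and sum over $t = 1, \ldots, \tau$, where $\tau \le m$. As $F \ge 0$,
\begin{equation*}
  \E[V(\theta^\tau) + cF(\theta^\tau)] \le \E[V(\tilde\theta^{k-1})] + \tau \Big( 3L\gamma A_{k-1} + \frac{C}{N_k} \Big).
\end{equation*}
The function $V + cF = \frac{1}{2\gamma}\|\cdot\|^2 + c\,h$ is convex, so averaging over $\tau = 1, \ldots, m$ gives
\begin{equation*}
  \E[V(\tilde\theta^k)] + cA_k \le \E[V(\tilde\theta^{k-1})] + aA_{k-1} + \frac{(m+1)C}{2N_k}.
\end{equation*}
Summing over $k = 1, \ldots, K$ and using $0 \le V \le \frac{1}{2\gamma}\|\cdot\|^2$, we obtain
\begin{equation*}
  (c - a) \sum_{k=1}^K A_k \le \frac{\|\tilde\theta^0\|^2}{2\gamma} + aA_0 + \frac{(m+1)C}{2} \sum_{k=1}^K \frac{1}{N_k}.
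\end{equation*}
Finally, $\E[F(\bar\theta^K)] \le \frac1K \sum_{k=1}^K A_k$ by convexity.
\end{proof}

\end{document}
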